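# Agnostic Active Learning with an Overconfident Rejection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The importance weighted active learner of Beygelzimer, Hsu, Langford, and Zhang is analyzed with a parameter $C_0$ of order $d=\ln|\mathcal H|$. It is run with $C_0$ set to a constant, which invalidates the confidence bound behind it. We show that the unmodified algorithm corrects itself. With $C_0$ independent of the hypothesis class, its excess error after $n$ points is $\tilde O(d/\sqrt{C_0n})$. Under low noise conditions it attains the fast passive rate up to a term of order $1/n$, and the leading term of its label complexity no longer involves $d$. The general error bound is tight up to logarithms for the family of thresholds we analyze, and a loss polynomial in $d$ occurs for the algorithm itself.

## 1 Introduction

An active learner sees unlabeled examples and pays for each label it requests. In the agnostic setting it must decide from noisy evidence which labels it can skip. The usual tool for this decision is a confidence bound that holds uniformly over the hypothesis class $\mathcal H$.

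The algorithm of [BHLZ10] uses such a bound together with an empirical risk minimization (ERM) oracle. For the $k$th point, it computes the increase $G_k$ in empirical error needed to change the prediction on that point. It queries with probability roughly $\min\{1,\,C_0\ln k/(kG_k^2)\}$ and removes the bias by importance weighting. The analysis takes $C_0$ of order $d:=\ln|\mathcal H|$ to pay for a union bound. The experiments take $C_0=8$, and later implementations also treat $C_0$ as a tuning parameter. *What does the algorithm guarantee when $C_0$ is much smaller than $d$?*

There are reasons to expect very little. The confidence bound is then unjustified until the number of points reaches $|\mathcal H|^{\Omega(1/C_0)}$. The best hypothesis can look significantly worse than an overfitted one, and a version space method would discard it for good. Importance weighting discards nothing, but it creates large weights. These make overfitting worse, which might in turn create larger weights.

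We prove that this loop is stable as soon as $C_0$ exceeds an absolute constant times $\ln(2/\delta)$, where $\delta$ is the failure probability.

- For $C_0\le d$, the excess error is $\tilde O(d/\sqrt{C_0n})$, simultaneously for all $n$. Overconfidence costs at most a factor of about $\sqrt{d/C_0}$ over passive learning (Theorem 2).
- Under a low noise condition, the cost is only an additive $\mathrm{poly}(d)/n$. The label bound of [BHLZ10] holds with the small $C_0$, up to an additive $\mathrm{poly}(d)$ (Theorem 4).
- Theorem 2 covers every threshold that queries at least as readily as the original, and it is tight for that family (Theorem 5). The original algorithm can itself have constant excess error after $\tilde\Omega(d^{3/2}/\sqrt{C_0})$ points (Theorem 6).

The absolute constant is large, so the theorems do not cover the literal value $C_0=8$. They show that $C_0$ need not grow with the class.

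### 1.1 Related Work

The algorithm of [BHLZ10] belongs to the framework of [BDL09]. The guarantees in both papers, like those in [BBL06, DHM07, HAHLS15], require the algorithm to be supplied with a valid uniform deviation bound. Huang et al. [HAHLS15] found that practical gains depend on tuning the corresponding constants. Katz-Samuels et al. [KZJJ21] point out that $C_0$ replaces the union bound in practice, and respond with a different algorithm based on Gaussian widths. Koltchinskii [Kol10] estimates the complexity of the class from data. We know of no earlier error bound polynomial in $d$ for the algorithm of [BHLZ10] with a class-independent $C_0$. Other algorithms achieve smaller label complexity using valid bounds [HAHLS15, Han25]. Our subject is what happens without them.

We borrow from [BHLZ10] the observation that a hypothesis is exposed to large weights only while its empirical error is large. Our decomposition is related to the follow-the-leader analysis of [KV05]. Exploration probabilities of the same form appear in bandit algorithms [SS14]. One of our lower bounds keeps random walks near zero by controlling their variance, a phenomenon studied in [GPZ14].

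## 2 Preliminaries

### 2.1 Learning Model

The examples $(X_i,Y_i)\in\mathcal X\times\{\pm1\}$ are i.i.d. copies of $(X,Y)$, and a label is seen only if it is queried. The class $\mathcal H$ is finite, $\ln|\mathcal H|\le d$, and both labels are predicted by members of $\mathcal H$ at every point. Write $\ell_i(h):=\mathbf 1[h(X_i)\ne Y_i]$ and $\mathrm{err}(h):=\Pr(h(X)\neq Y)$. Let $h^*$ minimize the error in $\mathcal H$, and put $\Delta(h):=\mathrm{err}(h)-\mathrm{err}(h^*)$.

Fix $\kappa\ge1$ and $\alpha\in[0,1]$ such that
$$\Pr(h(X)\ne h^*(X))\le\kappa\,\Delta(h)^\alpha\qquad\text{for all }h\in\mathcal H. \tag{1}$$
The choice $(\kappa,\alpha)=(1,0)$ is always valid, and we use it except in Theorem 4.

### 2.2 Cautious Rejection Thresholds

In round $i$ the learner chooses $P_i\in(0,1]$ from $X_i$ and its past observations. It draws $Q_i\sim\mathrm{Bernoulli}(P_i)$ and queries $Y_i$ if $Q_i=1$. Define
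$$w_i:=Q_i/P_i,\qquad L_t(h):=\sum_{i\le t}w_i\ell_i(h).$$
The *leader* $f_t$ is a minimizer of $L_t$, and is the output after $t$ rounds. The *deficit* of $h$ is $Z_t(h):=L_t(h)-L_t(f_t)$. The *gap* in round $t+1$ is
$$g_{t+1}:=\min\{Z_t(h):h(X_{t+1})\ne f_t(X_{t+1})\}.$$

Let $\Lambda_t:=C_0\ln(t+1)$ and $r_t:=\sqrt{t\Lambda_t}$. We call the rule for choosing the probabilities *$C_0$-cautious* if $P_1=1$ and
$$P_{t+1}\ge\min\Big\{1,\ \max\Big\{\frac{r_t^2}{g_{t+1}^2},\frac{\Lambda_t}{g_{t+1}}\Big\}\Big\}\qquad(t\ge1). \tag{2}$$
For such a rule,
$$h(X_{t+1})\ne f_t(X_{t+1})\quad\Longrightarrow\quad\frac1{P_{t+1}}\le\max\Big\{1,\ \min\Big\{\frac{Z_t(h)^2}{r_t^2},\frac{Z_t(h)}{\Lambda_t}\Big\}\Big\}. \tag{3}$$

Throughout, $\delta\in(0,1)$, $\eta:=10^{-5}$, and
$$C_0\ge K_0\ln(2/\delta) \tag{4}$$
for a sufficiently large absolute constant $K_0$. Let $t_0$ be the least $t\geq1$ with $t\ge\Lambda_t$. Then $t_0\le2\Lambda_{t_0}$, and a cautious rule queries the first $t_0$ labels with probability one.

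### 2.3 A Decomposition of the Deficit

The definitions give
$$Z_i(h)-Z_{i-1}(h)=w_i\big(\ell_i(h)-\ell_i(f_{i-1})\big)+Z_i(f_{i-1}). \tag{5}$$
Summing over $i$,
$$Z_t(h)=t\Delta(h)+A_t+M_t(h), \tag{6}$$
where
$$A_t:=\sum_{i\le t}\big(Z_i(f_{i-1})-\Delta(f_{i-1})\big),\qquad M_t(h):=\sum_{i\le t}\Big(w_i\big(\ell_i(h)-\ell_i(f_{i-1})\big)-\Delta(h)+\Delta(f_{i-1})\Big).$$
The term $A_t$ is common to all hypotheses, and $M_t(h)$ is a martingale. Let $N_t(h)$ be the martingale obtained from $M_t(h)$ by replacing each $w_i$ with $1$, keeping the same leaders.

## 3 A Deviation Bound Relative to the Deficit

Condition (4) is too weak to make $M_t(h)$ small for every $h$. It does suffice for $h^*$, and for each leader from the time it leads.

**Theorem 1.** *For a $C_0$-cautious rule, the following holds with probability at least $1-\delta/2$. For all $t_0\le u<t\le8u$ and $h\in\{h^*,f_u\}$,*
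$$|M_t(h)-M_u(h)|\le\eta\max\Big\{r_u,\ \max_{u\le v<t}Z_v(h)\Big\}.$$

The size of the class enters through standard bounds that the algorithm never sees. Put
$$\lambda_t:=\ln(100t^4/\delta),\qquad d_t:=d+\lambda_t,\qquad V(h):=2\kappa\Delta(h)^\alpha.$$
By (4), $\lambda_t\le\eta^2\Lambda_t/200$.

**Lemma 1.** *For a $C_0$-cautious rule, the following hold with probability at least $1-\delta/2$, for all $h\in\mathcal H$ and $1\le u<t$. Here $s:=t-u$.*

*(a) $|N_t(h)-N_u(h)|\le\sqrt{2sd_t}$. For $h=h^*$ the bound is $\sqrt{2s\lambda_t}$.*

*(b) $\big|\sum_{u<i\le t}(\ell_i(h)-\ell_i(h^*))-s\Delta(h)\big|\le\sqrt{sV(h)d_t}+2d_t$.*

*(c) Let $\Delta(h)>0$ and $W\in\{1,\dots,t\}$. If $Z_i(h)\le\sqrt W\,r_u$ and $\Delta(f_i)\le\Delta(h)$ for all $u\le i<t$, then*
$$M_t(h)-M_u(h)\ge-\frac{s\Delta(h)}4-\frac{4WV(h)d_t}{\Delta(h)}.$$

Let $\mathcal G$ be the event that the conclusions of Theorem 1 and Lemma 1 hold, so $\Pr(\mathcal G)\ge1-\delta$. All proofs are in the appendices.

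## 4 Algorithm

We study the algorithm of [BHLZ10] without change. Its constants $c_1,c_2\ge1$ are fixed, and our implicit constants may depend on them.

> **Algorithm 1** [BHLZ10]. Query $Y_1$. For $t=1,2,\dots$:
>
> 1. Receive $X_{t+1}$. Use the ERM oracle to find $f_t$ and $G:=g_{t+1}/t$. Put $\varepsilon:=\Lambda_t/t$.
> 2. If $G\le\sqrt\varepsilon+\varepsilon$, set $P_{t+1}:=1$. Otherwise let $P_{t+1}$ be the solution $p\in(0,1)$ of
> $$G=\Big(\frac{c_1}{\sqrt p}-c_1+1\Big)\sqrt\varepsilon+\Big(\frac{c_2}p-c_2+1\Big)\varepsilon.$$
> 3. With probability $P_{t+1}$, query $Y_{t+1}$ and store the example with weight $1/P_{t+1}$.

**Lemma 2.** *Algorithm 1 is $C_0$-cautious, and $P_{t+1}=O(r_t^2/g_{t+1}^2+\Lambda_t/t)$.*

## 5 Analysis

### 5.1 Correctness

**Theorem 2.** *For every $C_0$-cautious rule, on the event $\mathcal G$, for all $n\ge1$,*
$$\mathrm{err}(f_n)-\mathrm{err}(h^*)=O(R_n),\qquad R_n:=\frac{d+\Lambda_n}{\sqrt{n\Lambda_n}}\,\ln\Big(2+\frac d{\Lambda_n}\Big).$$

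When $\Lambda_n\ge d$, this is the bound $O(\sqrt{C_0\ln n/n})$ of [BHLZ10]. For constant $C_0$, it shows that $\tilde O(d^2/\epsilon^2)$ points suffice for excess error $\epsilon$.

Large weights may bring a bad hypothesis close to the lead. To take the lead, however, it must cross the strip of deficits $[0,r_n]$, where each of its disagreements with the leader is labeled. In $s$ such rounds, luck gains it about $\sqrt{ds}$ and its excess error costs it $s\Delta$. Crossing therefore requires $\Delta\lesssim d/r_n$. The difficulty is that the strip moves with the leader, and $h^*$ may lie far outside it. The proof uses recent leaders in place of $h^*$ to control this movement.

There are two immediate extensions.

- The proof uses only part (a) of Lemma 1. This is a uniform bound on unweighted i.i.d. sums plus a single martingale. Theorem 2 therefore holds for infinite classes with $d$ replaced by the VC dimension, assuming the usual measurability and the existence of $h^*$.
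- If Algorithm 1 overestimates each gap by a factor of at most $a\geq1$, it is $(C_0/a^2)$-cautious. The theorem applies as long as $C_0/a^2$ satisfies (4).

### 5.2 Label Complexity Analysis

The disagreement coefficient [Han07] is
$$\theta:=\sup_{b>0}\frac1b\Pr\big(\exists h\in\mathcal H:\ h(X)\ne h^*(X),\ \Pr(h\ne h^*)\le b\big).$$
Let $\gamma(x):=\min\{\Delta(h):h(x)\ne h^*(x)\}$. Overfitting can make the empirical gap at $x$ much smaller than $\gamma(x)$. The next lemma limits the extra queries this causes.

**Lemma 3.** *Assume $\mathcal G$ and $n\ge8t_0$. Suppose $B>0$ satisfies*
$$\Delta(f_\tau)\le B\quad\text{and}\quad A_n-A_\tau\ge-B(n-\tau)-r_n\qquad\text{for all }n/2\le\tau\le n.$$
*If $\gamma:=\gamma(X_{n+1})\ge4B$, then Algorithm 1 has*
$$P_{n+1}=O\bigg(\frac{\Lambda_n}{n\gamma^2}\Big(1+\frac{\kappa^2\gamma^{2\alpha}d_n^2}{\Lambda_n^2}\Big)\bigg).$$

We measure label complexity by $\bar Q_n:=\sum_{k\le n}\mathbb E[Q_k\mid\text{rounds }1,\dots,k-1]$.

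**Theorem 3.** *On the event $\mathcal G$, Algorithm 1 satisfies, for all $n\ge1$,*
$$\bar Q_n\le1+2\theta\,\mathrm{err}(h^*)\,n+O(\theta nR_n).$$

The linear term is the same as in [BHLZ10].

### 5.3 Analysis under Low Noise Conditions

For $\alpha>0$, condition (1) is the form of Tsybakov's condition [Tsy04] used in [BHLZ10]. In this case $h^*$ enters the strip after polynomially many rounds and never leaves.

**Theorem 4.** *Assume (1) with $\alpha>0$. There is $n_0=(\kappa(d+C_0)/\alpha)^{O(1/\alpha)}$ such that, on the event $\mathcal G$, Algorithm 1 satisfies, for all $n\ge1$,*
$$\mathrm{err}(f_n)-\mathrm{err}(h^*)\le O\Big(\Big(\frac{\kappa d_n}{n}\Big)^{\frac1{2-\alpha}}\Big)+\frac{n_0}n,\qquad \bar Q_n\le n_0+O\big(\theta\kappa\,\Lambda_n^{\alpha/2}\,n^{1-\alpha/2}\big).$$

For $\alpha<1$ the term $n_0/n$ is of lower order. A constant $C_0$ then gives the passive error rate, with a leading label term smaller than that of [BHLZ10] by a factor of order $d^{\alpha/2}$.

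## 6 Lower Bounds

A version space cannot tolerate the same overconfidence. Take $4q$ equally likely points of total mass $2/3$ with label $-1$, and a point $x_0$ of mass $1/3$ with label $+1$. Let $\mathcal H$ contain the constant $+1$, and all hypotheses that predict $-1$ on $x_0$ and on at most $q$ other points. The constant hypothesis is better than all others by at least $1/6$. For $t\le q$, however, it trails by about $t/3$. If $q\gg\Lambda_q$, eliminating hypotheses whose deficit exceeds $r_t$ removes it with high probability.

### 6.1 Cautious Thresholds

Theorem 2 is tight up to logarithms under its hypothesis, even at large sample sizes.

**Theorem 5.** *Let $C_0$ and the integer $d$ be sufficiently large, and suppose $n\ge d^7$ and $d\ge C_0\ln^{16}n$. There are a class with $\ln|\mathcal H|\le d$, a distribution, and a $C_0$-cautious rule such that, with probability at least $1/2$, some $t\in[n,2n]$ has*
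$$\mathrm{err}(f_t)-\mathrm{err}(h^*)=\Omega\Big(\frac{d}{\sqrt{n\Lambda_n}\,\ln^6n}\Big).$$

### 6.2 The Original Threshold

The rule in Theorem 5 makes extra queries at carefully chosen moments. A polynomial loss occurs without them.

**Theorem 6.** *Let $C_0$ and $d/(C_0\ln (d+1))$ be sufficiently large. There are a class with $\ln|\mathcal H|\le d$ and a distribution such that, with probability at least $1/2$, Algorithm 1 has $\mathrm{err}(f_t)-\mathrm{err}(h^*)\ge1/4$ at some time*
$$t=\Omega\big(d^{3/2}/\sqrt{C_0\ln d}\big).$$

Passive ERM stays below this excess error, with high probability, at all times after $O(d)$.

## 7 Conclusion

The algorithm of [BHLZ10] does not need its confidence bound to be valid. Overfitting reduces a hypothesis's deficit, and the algorithm responds by sampling more where that hypothesis disagrees with the leader. The resulting cost is polynomial in $\ln|\mathcal H|$, and under low noise it affects only a term of order $1/n$.

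One gap remains. For constant $C_0$, the worst-case time after which Algorithm 1 keeps its excess error below $1/4$ lies between $d^{3/2}$ and $d^2$, up to logarithms. We have not determined the exponent. By Theorem 5, improving the rate in Theorem 2 by a power of $d$ would have to use more about the threshold than inequality (2).

### References

[BBL06] M.-F. Balcan, A. Beygelzimer, J. Langford. Agnostic active learning. ICML, 2006.

[BDL09] A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. ICML, 2009.

[BHLZ10] A. Beygelzimer, D. Hsu, J. Langford, T. Zhang. Agnostic active learning without constraints. arXiv:1006.2588, 2010.

[DHM07] S. Dasgupta, D. Hsu, C. Monteleoni. A general agnostic active learning algorithm. NIPS, 2007.

[Fre75] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[GPZ14] O. Gurel-Gurevich, Y. Peres, O. Zeitouni. Localization for controlled random walks and martingales. *Electronic Communications in Probability*, 2014.

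[HAHLS15] T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, R. Schapire. Efficient and parsimonious agnostic active learning. NIPS, 2015.

[Han07] S. Hanneke. A bound on the label complexity of agnostic active learning. ICML, 2007.

[Han25] S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS, 2025.

[Kol10] V. Koltchinskii. Rademacher complexities and bounding the excess risk in active learning. *JMLR*, 2010.

[KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

[KZJJ21] J. Katz-Samuels, J. Zhang, L. Jain, K. Jamieson. Improved algorithms for agnostic pool-based active classification. ICML, 2021.

[SS14] Y. Seldin, A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. ICML, 2014.

[Tsy04] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 2004.

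## A Proofs of the Deviation Bounds

We use Freedman's inequality [Fre75]. Suppose a martingale starts at zero, has increments at most $b$ in absolute value, and has total conditional variance at most $\sigma^2$. Then its absolute value ever reaches $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2bx/3))$.

**Proof of Theorem 1.** By (2), $w_i\le\max\{1,g_i\}$. The gap is at most the total weight collected so far, so induction gives $Z_t(h)\le2^t$.

Fix $u\ge t_0$, $h\in\{h^*,f_u\}$, and a level $z=2^jr_u$ with $0\le j\le8u$. The hypothesis $h$ is determined at time $u$, so $M_t(h)-M_u(h)$ is a martingale for $t\ge u$. Stop it at time $8u$, or earlier when $Z_t(h)$ first exceeds $z$.

Since $z\ge r_u\ge\Lambda_u$, (3) bounds its increments by $2z/\Lambda_u$. It also bounds the total conditional variance by $7uz^2/r_u^2=7z^2/\Lambda_u$. So the stopped martingale stays below $\eta z/2$ in absolute value, except with probability $2e^{-\eta^2\Lambda_u/60}$. By (4), these probabilities sum over $u$, $h$, and $j$ to at most $\delta/2$. Finally, use the smallest level that is at least the maximum in the statement. ∎

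**Proof of Lemma 1.** Part (a) is the Azuma–Hoeffding inequality, because each increment lies in a predictable interval of length $2$. Part (b) is Bernstein's inequality, with variance at most $V(h)/2$ per term.

For (c), stop the martingale when one of the conditions first fails. By (3) and (1), its increments are at most $2W$ in absolute value and have conditional variance at most $WV(h)$. Let $\xi:=\Delta(h)/(4WV(h))\le1/(2W)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the exponential Markov inequality gives
$$-(M_t(h)-M_u(h))\le\xi sWV(h)+d_t/\xi$$
for the stopped martingale, except with probability $e^{-d_t}$. This is the stated bound.

Summing over $h$, $u$, and $W$, the failure probability for a given $t$ is at most $7t^2e^{-\lambda_t}$. The sum over $t$ is less than $\delta/2$. ∎

## B Remaining Proofs

In Sections B.2–B.4 we work on the event $\mathcal G$.

### B.1 Proof of Lemma 2

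If $p=P_{t+1}<1$, then $c_1,c_2\ge1$ gives
$$\sqrt{\varepsilon/p}+\varepsilon/p\ \le\ G\ \le\ c_1\sqrt{\varepsilon/p}+c_2\varepsilon/p.$$
The left inequality gives $p\ge\max\{\varepsilon/G^2,\varepsilon/G\}$, which is (2). The right inequality also holds when $p=1$, and gives $p=O(\varepsilon/G^2+\varepsilon/G)$. Now use $\varepsilon/G\le\varepsilon/G^2+\varepsilon$. ∎

### B.2 Proof of Theorem 2

By (3) and (5), a deficit of at least $2$ can at most halve in one round. Suppose $u<t$, $z\ge2$, and $Z_t(h)<z/2$. Define the *entry time* of $h$ at level $z$ as the least $\tau\ge u$ such that $Z_v(h)\le z$ for all $\tau\le v\le t$. Then $\tau<t$, and
$$\tau=u\qquad\text{or}\qquad Z_\tau(h)\ge z/2. \tag{7}$$

A *window* is an interval $[m,n]$ with $t_0\le m<n\le8m$. For a given window, put
$$r:=r_m,\qquad\rho:=4\eta r,\qquad D:=d+\Lambda_n,\qquad\epsilon:=2D/\rho.$$
Then $r_n\le4r$ and $2\le\rho\le r$. In the next two lemmas, all times lie in the window. The first lemma describes what it takes to become the leader.

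**Lemma 4.** *Let $u<t$ and $2\le z\le r$. There is $\tau\in[u,t)$ such that*
$$A_t-A_\tau\le-(t-\tau)\Big(\Delta(f_t)-\frac{2D}z\Big)+\begin{cases}z/4&\text{if }\tau=u,\\-z/4&\text{if }\tau>u.\end{cases} \tag{8}$$
*Consequently, if $\Delta(f_v)\ge\beta$ for all $u<v\le t$, then*
$$A_t-A_u\le(t-u)(\epsilon-\beta)+\rho/4. \tag{9}$$

*Proof.* Let $h:=f_t$, and let $\tau$ be its entry time at level $z$. By (3), in rounds $\tau+1,\dots,t$ each disagreement between $h$ and the leader has weight $1$. So $M(h)$ and $N(h)$ have the same increments in these rounds. By (6), Lemma 1(a), and $Z_t(h)=0$,
$$A_t-A_\tau+(t-\tau)\Delta(h)\le-Z_\tau(h)+\sqrt{2D(t-\tau)}\le-Z_\tau(h)+\frac z4+\frac{2D(t-\tau)}z.$$
Now (7) gives (8).

For (9), take $z=\rho$. Apply (8) at $t$, then at the resulting $\tau$, and so on until $u$ is reached. Add these inequalities. ∎

The second lemma shows that a good leader is followed by another that is nearly as good.

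**Lemma 5.** *Let $u<t$ and $h\in\{h^*,f_u\}$. Suppose $\beta\le\Delta(h)$, and $\beta\le\Delta(f_v)$ for all $u<v\le t$. Put*
$$E:=Z_u(h)+(t-u)(\Delta(h)-\beta+\epsilon)+2\rho.$$

*(i) $Z_v(h)\le E/(1-\eta)$ for all $v\in[u,t]$.*

*(ii) $|A_v-A_u+(v-u)\Delta(h)|\le2E$ for all $v\in[u,t]$.*

*(iii) Some $v\in[(u+t)/2,\,t]$ has $\Delta(f_v)\le\Delta(h)+\epsilon+9E/(t-u)$.*

*Proof.* Let $Z^*:=\max_{u\le v\le t}Z_v(h)$. Theorem 1 gives $|M_v(h)-M_u(h)|\le\rho+\eta Z^*$. With (6) and (9), this yields $Z^*\le E+\eta Z^*$, which is (i). By (6), the left side of (ii) is at most $(1+\eta)Z^*+\rho\le2E$.

For (iii), let $s:=t-u$, and let $v\in[u,t]$ maximize
$$\phi(v):=A_v-A_u+(v-u)\big(\Delta(h)+8E/s\big).$$
By (ii), $\phi(t)\ge6E$, while $\phi<6E$ before time $u+s/2$. Hence $v\ge u+s/2$. By maximality, every $\tau\in[u,v)$ satisfies
$$A_v-A_\tau\ge-(v-\tau)\big(\Delta(h)+8E/s\big).$$
Compare this with (8) at time $v$ and level $\rho$. If $\tau>u$, we get $\Delta(f_v)\le\Delta(h)+\epsilon+8E/s$. If $\tau=u$, there is an extra term $\rho/(4(v-u))\le E/s$. ∎

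**Step 1: the deficit of $h^*$.** Let $b_n:=(d+\Lambda_n)\sqrt{n/\Lambda_n}$, so $b_n\geq r_n$. We claim that
$$Z_n(h^*)=O(b_n). \tag{10}$$
For $n\le t_0$, we have $Z_n(h^*)\le n\le2r_n$. On any window, Lemma 5(i) with $\beta=0$ gives
$$Z_n(h^*)\le\frac{Z_m(h^*)+\epsilon n+2\rho}{1-\eta}, \tag{11}$$
and $\epsilon n+2\rho=O(b_n)$. For $t_0<n\le8t_0$, take $m=t_0$. For larger $n$, take $m=\lceil n/8\rceil$. Then $m\le n/7$ and $\Lambda_n\le2\Lambda_m$, so $b_m\le\sqrt{2/7}\,b_n$. Induction proves (10).

If $n<8t_0$, then $R_n=\Omega(1)$ and the theorem is trivial. From now on $n\ge8t_0$, and the window has $m=\lceil n/4\rceil$.

**Step 2: good leaders are frequent.** Fix $t\in[n/2,n]$. For real $0<s\le t-m$, let
$$\mu(s):=\min\{\Delta(f_v):t-s\le v\le t\}.$$
Apply Lemma 5(iii) with $u=m$, $h=h^*$, and $\beta=0$. By (10), $\mu(t-m)\le K\epsilon$ for an absolute constant $K\geq 1$. Next we show
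$$\mu(s/2)\le\mu(s)+10\epsilon+36\rho/s. \tag{12}$$
Let $u$ attain $\mu(s)$. If $u\ge t-s/2$, there is nothing to prove. Otherwise apply Lemma 5(iii) with $h=f_u$ and $\beta=\Delta(f_u)$. Then $E=\epsilon(t-u)+2\rho$ and $s/2<t-u\le s$, which gives (12).

Let $J$ be the least integer with $J\ge K$ and $2^J/J\ge n\epsilon/\rho$. Since $n\epsilon/\rho=O(1+d/\Lambda_n)$, we have $J=O(\ln(2+d/\Lambda_n))$. Put
$$s_0:=\frac\rho{J\epsilon},\qquad B:=100J\epsilon=O(R_n).$$
Starting from $s=t-m$, at most $J$ halvings bring $s$ to $s_0$ or below. The terms $36\rho/s$ in (12) sum to at most $72\rho/s_0=72J\epsilon$. Thus every $t\in[n/2,n]$ has a time $u\in[t-s_0,t]$ in the window with $\Delta(f_u)\le B$.

**Step 3: $A$ does not fall quickly.** Let $n/2\le\tau<n$. By Step 2, choose $u\in[\tau-s_0,\tau]$ with $\Delta(f_u)\le B$. Apply Lemma 5(ii) on $[u,n]$ with $h=f_u$ and $\beta=0$. Since $Bs_0=100\rho$, we have $E\le2B(n-\tau)+202\rho$. Using $808\rho\le r/4$,
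$$A_n-A_\tau\ge-B(n-\tau)-4E\ge-9B(n-\tau)-r/4. \tag{13}$$

**Step 4: the last leader.** Apply (8) with $t=n$, $u=\lceil n/2\rceil$, and $z=r$. Together with (13) and $2D/r\le\epsilon$, it gives
$$(n-\tau)\big(\Delta(f_n)-\epsilon-9B\big)\le\begin{cases}r/2&\text{if }\tau=u,\\0&\text{if }\tau>u.\end{cases}$$
In both cases $\Delta(f_n)\le\epsilon+9B+2r/n=O(R_n)$. ∎

### B.3 Proofs of Lemma 3 and Theorem 3

**Proof of Lemma 3.** Either $f_n$ or the hypothesis attaining $g_{n+1}$ disagrees with $h^*$ on $X_{n+1}$. Call this hypothesis $h$. Then $\Delta:=\Delta(h)\ge\gamma\ge4B$ and $Z_n(h)\le g_{n+1}$. Put $z:=\max\{Z_n(h),r_n\}$. By Lemma 2, $P_{n+1}=O(r_n^2/z^2+\Lambda_n/n)$. The bound in Lemma 3 is nonincreasing in $\gamma$, so it suffices to prove
$$z=\Omega\Big(\Delta\cdot\min\Big\{n,\frac{r_n^2}{V(h)d_n}\Big\}\Big). \tag{14}$$

Let $u:=\lceil n/2\rceil$, and let $\tau\geq u$ be the entry time of $h$ at level $8z$. Put $W:=\lceil(8z/r_u)^2\rceil=O(z^2/r_n^2)$. If $W>n$ or $z\ge n\Delta/24$, then (14) holds.

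Otherwise, (6), Lemma 1(c), and the hypothesis on $A$ give
$$Z_\tau(h)+\frac{(n-\tau)\Delta}2\le2z+\frac{4WV(h)d_n}\Delta.$$
If $\tau>u$, the first term on the left is at least $4z$ by (7). If $\tau=u$, the second is at least $n\Delta/6\ge4z$. Hence $z\le2WV(h)d_n/\Delta$, and (14) follows. ∎

**Proof of Theorem 3.** For $t\ge8t_0$, Theorem 2 and (13) verify the hypothesis of Lemma 3 at time $t$ with $B=O(R_t)$. Hence $P_{t+1}\le\min\{1,b^2/\gamma(X_{t+1})^2\}$ for some $b=O(R_t)$. For $t<8t_0$ this holds trivially.

The triangle inequality gives $\Pr(\gamma(X)\le y)\le\theta(2\,\mathrm{err}(h^*)+y)$. So the conditional expectation of $Q_{t+1}$ is at most
$$\int_b^\infty\frac{2b^2}{y^3}\Pr(\gamma(X)\le y)\,dy\le2\theta\,\mathrm{err}(h^*)+2\theta b.$$
Finally, $R_t\le R_n\sqrt{n/t}\,(\Lambda_n/\Lambda_t)^{3/2}$ for $t\le n$. It follows that $\sum_{t\le n}R_t=O(nR_n)$. ∎

### B.4 Proof of Theorem 4

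Here "large $n$" means $n\ge(\kappa(d+C_0)/\alpha)^{K/\alpha}$ for a suitable constant $K$.

**Step 1: $h^*$ enters the strip.** Use the window with $m=\lceil n/8\rceil$. The difference $N(h)-N(h^*)$ is the centered sum in Lemma 1(b). So for $\tau<t$ in the window,
$$|N_t(f_t)-N_\tau(f_t)|\le\sqrt{nV(f_t)d_n}+2d_n+\sqrt{2n\lambda_n}.$$
The last term is at most $\eta r_n/10\le\rho/10$. Theorem 2 gives $V(f_t)=O(\kappa R_n^\alpha)$, so the first two terms are $O\big(\sqrt{\kappa R_n^\alpha(1+d)}+R_n\big)\,r_n$. For large $n$, the whole bound is at most $\rho/4$.

Use this in place of Lemma 1(a) in the proof of Lemma 4, at level $z=\rho$. Then (9), Lemma 5(i), and (11) hold with $\epsilon=0$. Since $r_m\le r_n/2$,
$$\frac{Z_n(h^*)}{r_n}\le0.51\,\frac{Z_m(h^*)}{r_m}+5\eta.$$
By (10), the ratio is always $O(1+d)$. After $O(\ln(2+d))$ iterations it is at most $1/8$. So there is $n_1=(\kappa(d+C_0)/\alpha)^{O(1/\alpha)}$ with
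$$Z_t(h^*)\le r_t/8\qquad\text{for all }t\ge n_1. \tag{15}$$

**Step 2: the error.** Let $n\ge2n_1$ be large, and let $h:=f_n$. Let $\tau\ge n_1$ be least such that $Z_v(h)\le r_v$ for all $v\in[\tau,n]$. When $h$ and $h^*$ disagree, one of them disagrees with the leader. By (3) and (15), each such round in $(\tau,n]$ has weight $1$. Therefore
$$\sum_{\tau<i\le n}(\ell_i(h)-\ell_i(h^*))\le Z_\tau(h^*)-Z_\tau(h).$$

Put $\omega:=n(\kappa d_n/n)^{1/(2-\alpha)}$, which is at least $d_n$ for large $n$. For $s\le n$, either $\sqrt{sV(h)d_n}\le s\Delta(h)/2$ or $\Delta(h)^{2-\alpha}<8\kappa d_n/s$. In the latter case $\sqrt{sV(h)d_n}\le4\omega$. So Lemma 1(b) gives
$$(n-\tau)\Delta(h)/2\le6\omega+Z_\tau(h^*)-Z_\tau(h). \tag{16}$$

If $\tau>n_1$, then $Z_\tau(h)\ge r_{\tau-1}/2\ge r_\tau/4$, and the right side of (16) is at most $6\omega-r_\tau/8$. Since $\omega/r_n\le\kappa d_nn^{-\alpha/4}$, this would be negative for $\tau>n/2$ and large $n$. Hence $\tau\le n/2$ in all cases. Now (16) gives $\Delta(h)=O((\omega+r_{n_1})/n)$. This proves the error bound, which is trivial for $n\le n_0$.

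**Step 3: the labels.** For large $n$, Lemma 3 applies with $B=r_n/n$. Its first condition follows from Step 2. Its second follows from (6) for $h^*$, together with (15) and Theorem 1.

By (1), $\Pr(\gamma(X)\le y)\le\theta\kappa y^\alpha$. Sum the bound of Lemma 3 over dyadic ranges of $\gamma$, using $\gamma^{2\alpha}\le\gamma^{\alpha/2}$. The conditional expectation of $Q_{n+1}$ is then
$$O\Big(\theta\kappa B^\alpha\big(1+\kappa^2(1+d)^2B^{\alpha/2}\big)\Big).$$
For large $n$ this is $O(\theta\kappa(\Lambda_n/n)^{\alpha/2})$. Summing over the rounds completes the proof. ∎

### B.5 Proof of Theorem 5

In both lower bounds, $S_t(x):=\sum_{i\le t:X_i=x}w_iY_i$ is the weighted vote at $x$, and $S^-:=\max\{-S,0\}$.

**The instance.** Put
$$\zeta:=\ln n,\quad\Lambda:=\Lambda_{2n},\quad r:=r_{2n},\quad a:=\lceil\zeta^4r/d\rceil,\quad s:=2da^2,\quad\gamma:=\frac1{\zeta^2a}.$$
The assumptions give $a\ge d^2$ and $d\ge\zeta^{15}\Lambda/2$. Asymptotic notation refers to $d\to\infty$.

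The domain has a point $x_0$ of mass $\gamma$ with label $+1$, and $d$ equally likely *cells* whose labels are fair coins. The class contains $h^*\equiv+1$ and all $2^d$ hypotheses with $h(x_0)=-1$. Each of the latter has excess error $\gamma$, which is of the required order. The best of them trails $h^*$ by
$$D_t:=S_t(x_0)-\sum_{\text{cells }x}S_t(x)^-.$$
It suffices to make $D_t<0$ at some $t\in[n,2n]$. While $D_t>0$, every gap is at least $D_t$.

**The rule.** Query with probability one unless stated otherwise. After round $n$, declare all cells *live* and divide time into epochs of $s$ rounds.

Epochs are grouped into stages. A stage that starts with $D_t=D$ ends at the first epoch boundary with $D_t\le D/2$. It uses
$$W:=\lfloor(D/4r)^2\rfloor,\qquad H:=\zeta^3D/d.$$
At the start of each epoch, every live cell begins a *gamble*. It is queried with probability $1/W$ for as long as $W\le|S_t(x)|<H$, and with probability one for the rest of the epoch. If the gamble ends with $|S_t(x)|\ge H$, the cell stops being live.

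When a stage would start with $D<100\zeta da$, the stages end and all later labels are queried. The rule also switches permanently to probability one if a prescribed probability would violate (2), so it is cautious. We analyze the process without this safeguard, and show that with high probability it is never triggered.

**The drift.** All votes are integers, and no step jumps over zero. The conditional mean change of $S_t(x)^-$ on an arrival at $x$ is therefore $1/2$ if the vote is zero, and $0$ otherwise. Thus
$$D_t=D_n+\gamma(t-n)-U_t/2+\text{a martingale}, \tag{17}$$
where $U_t$ counts arrivals after round $n$ at cells with vote zero.

With probability $1-o(1)$, every cell has $|S_n(x)|\le\zeta\sqrt{n/d}$, and $S_n(x_0)=(1+o(1))\gamma n$. Since $\gamma n=\Omega(\zeta^{3/2}\sqrt{dn})$, it follows that $D_n=(1+o(1))\gamma n$. This exceeds $100\zeta da$, so at least one stage is run. There are $O(\zeta)$ stages, and each has $1\le W\le d^2\le a$ and $H\ge\zeta^4a$.

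**Typical behavior.** The following hold up to time $2n$ with probability $1-o(1)$.

1. Each cell receives $\Theta(a^2)$ arrivals in every half epoch. This is a Chernoff bound.

2. Each gamble ends in the first half of its epoch. From any state it takes $O(H^2/W^2)$ queried steps in expectation, and hence $O(dH^2/W)=O(s/\zeta^2)$ rounds. By the Markov property, the failure probability is $e^{-\Omega(\zeta^2)}$.

3. During the unit-weight part of an epoch, each vote moves by at most $\zeta a/2$ and contributes at most $\zeta a$ to $U_t$. These are the Gaussian tail bounds for the displacement of a simple random walk and its number of visits to zero. In particular, live cells end each epoch with $|S_t(x)|\le\zeta a$.

4. If at least $d/2$ cells remain live in an epoch, then $U_t$ grows by $\Omega(da)$ in that epoch. To see this, condition on the arrivals and the gambles. These cells then perform independent simple random walks of $\Omega(a^2)$ steps, starting within $a$ of zero. Each visits zero $\Omega(a)$ times with constant probability, so the failure probability is $e^{-\Omega(d)}$.

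5. Within a stage, the martingale in (17) stays within $D/20$ of its starting value. Its variance is at most $nW=O(D^2/\Lambda)$ and its increments are $O(D/\Lambda)$, so Freedman's inequality applies.

Stop the analysis if one of these fails, or if fewer than $d/2$ cells are live.

Each epoch of a stage starts with $D_t>D/2$. By items 3 and 5, $D_t\ge D/4$ throughout the stage. Since $D\le8n$, we have $W\le\min\{(D/4)^2/r^2,\,(D/4)/\Lambda\}$. So (2) holds and the safeguard is not triggered.

By items 4 and 5 and $\gamma s=o(da)$, a stage lasts $O(D/(da))$ epochs. All stages together therefore take $O(\gamma na)=o(n)$ rounds.

**Most cells stay live.** During a gamble, $|S_t(x)|$ is a nonnegative martingale. It reaches $H$ with probability at most its starting value divided by $H$. In the first epoch this ratio is $o(1)$. Afterwards it is at most $\zeta a/H$, so the expected number of cells lost in a stage is
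$$O\Big(\frac D{da}\cdot d\cdot\frac{\zeta a}H\Big)=O(d/\zeta^2).$$
The expected total loss is $o(d)$. By Markov's inequality, at least $d/2$ cells stay live with probability $1-o(1)$.

**Taking the lead.** When the stages end, $D_t<100\zeta da$ and the live votes are within $\zeta a$ of zero. Consider the next $\zeta^3s=O(\zeta^{11}\Lambda n/d)=o(n)$ rounds. As in item 4, $U_t$ grows by $\Omega(\zeta^{3/2}da)$ with probability $1-o(1)$. The linear term in (17) grows by $2\zeta da$. The martingale has variance at most $\zeta^3s=o(d^2a^2)$. Hence $D_t$ becomes negative before time $2n$ with probability $1-o(1)$. ∎

### B.6 Proof of Theorem 6

**The instance.** Let $k$ be an integer with $k/\Lambda_k$ large, and let $n:=\lceil k^{3/2}/\sqrt{\Lambda_k}\rceil$. We will choose $\beta=\Theta(\sqrt{k/n})$ and $q=O(k)$. The domain has three parts:

- $\mathcal X_1$ has $k$ equally likely points of total mass $1/4$, whose labels are fair coins.
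- $\mathcal X_2$ has $4q$ equally likely points of total mass $3/8+\beta/2$, with label $-1$.
- The point $x_0$ has mass $3/8-\beta/2$ and label $+1$.

Let $\mathcal H:=\mathcal H_1\cup\mathcal H_2$. Members of $\mathcal H_1$ are arbitrary on $\mathcal X_1$ and predict $+1$ elsewhere. Members of $\mathcal H_2$ predict $-1$ on $x_0$ and on at most $q$ points of $\mathcal X_2$, and $+1$ elsewhere.

Every member of $\mathcal H_1$ is optimal. Every member of $\mathcal H_2$ has excess error at least $9/32-5\beta/8\ge1/4$. Also $\ln|\mathcal H|=O(k)$, so we may take $k$ to be a small constant multiple of $d$.

Let $F_t:=\sum_{x\in\mathcal X_1}S_t(x)^-$. Let $H_t$ be the total weight collected on $\mathcal X_2$ minus that collected on $x_0$. While fewer than $q$ labels in $\mathcal X_2$ have been queried,
$$\min_{\mathcal H_2}L_t-\min_{\mathcal H_1}L_t=D_t:=F_t-H_t.$$
If also $D_t\ge0$, the gap equals $D_t$ outside $\mathcal X_1$, and is at most $|S_t(x)|$ at $x\in\mathcal X_1$.

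Consider an auxiliary process that always queries on $\mathcal X_1$ and in the first $t_0$ rounds. Otherwise it uses the formula of Algorithm 1 with gap $|D_t|$. The law of $(F_t,H_t)$ in this process does not depend on $q$. The process agrees with Algorithm 1 up to the first $t\ge t_0$ with $D_t<0$, provided that fewer than $q$ queries fall in $\mathcal X_2$ and that $|S_t(X_{t+1})|\le r_t$ whenever $X_{t+1}\in\mathcal X_1$. We analyze the auxiliary process.

**The advantage of $\mathcal H_1$.** Let $m(t):=\mathbb EF_t$. For $x\in\mathcal X_1$,
$$m(t+1)-m(t)=\frac18\Pr(S_t(x)=0)=\frac1{16\pi}\int_{-\pi}^{\pi}\Big(1-\frac{1-\cos\phi}{4k}\Big)^td\phi.$$
This is nonincreasing in $t$ and has order $\min\{1,\sqrt{k/t}\}$. As $t/k\to\infty$, it is asymptotic to a constant times $\sqrt{k/t}$. So $m$ is concave and $m(t)=\Theta(\min\{t,\sqrt{kt}\})$. Since $n/k$ is large, $m(n+1)-m(n)\le0.6\,m(n)/n$.

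Set $\beta:=0.75\,m(n)/n$. Then
$$m(t)-\beta t\ge m(t)/4\quad(t\le n),\qquad m(t+1)-m(t)-\beta\le-\beta/5\quad(t\ge n). \tag{18}$$

**Up to time $n$.** For $t_0\le t\le n$ we have $r_t=O(m(t))$. Choose a constant $c\le1/2$ with $cr_t\le m(t)/16$ on this range. We claim that with probability at least $0.9$:

- $|S_t(X_{t+1})|\le r_t$ whenever $X_{t+1}\in\mathcal X_1$;
- $|F_t-m(t)|\le cr_t$ for all $t$;
- $|H_t-\beta t|\le m(t)/16$ for $t_0\le t\le n$.

The first two fail at time $t$ with probability $O(e^{-\Omega(\Lambda_t)})$, by Hoeffding's inequality and the bounded differences inequality.

Before any failure, (18) gives $m(i)/8\le D_i\le2m(i)$ for $t_0\le i\le n$. By (2), the martingale $H_i-\beta i$, stopped at the first failure, then has variance $O(m(t)^2/\Lambda_t)$ and increments $O(m(t)/\Lambda_t)$ up to time $t$. Freedman's inequality gives the same failure bound for the third statement. Summing over $t$ proves the claim for large $C_0$.

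By Lemma 2, before any failure the query probability outside $\mathcal X_1$ is $O(\Lambda_k/k)$ for $k\le t\le n$. So the expected number of these queries up to time $n$ is $O(k+n\Lambda_k/k)=O(k)$.

**After time $n$.** Condition on no failure up to time $n$. Put $r:=r_{300n}$, so that $r\le m(n)$, and let $T_t:=m(t)-H_t+r$. Let $\sigma$ be the first $t\ge n$ at which $D_t<0$, or $|F_t-m(t)|>r/2$, or $t=300n$.

Before time $\sigma$ we have $D_t+r/2\le T_t\le D_t+3r/2$. Each weight is at most $\max\{1,D_t/2\}$, so $T_\sigma\ge0$. By (18), $T_t$ has drift at most $-\beta/5$. Since $T_n\le4m(n)$, optional stopping gives $\mathbb E[\sigma-n]\le27n$. Hence $\Pr(\sigma=300n)<0.1$.

To count queries, let $\psi(y):=\int_0^y\min\{1,r^2/x^2\}\,dx$. For $y\ge0$ this function is concave and takes values in $[0,2r]$. So $\psi(T_t)$ has drift at most $-\beta\psi'(T_t)/5$, and
$$\mathbb E\sum_{n\le t<\sigma}\min\{1,r^2/T_t^2\}\le\frac{10r}\beta=O\big(n\sqrt{\Lambda_k/k}\big)=O(k).$$
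By Lemma 2, the query probability outside $\mathcal X_1$ is $O(\min\{1,r^2/T_t^2\}+\Lambda_k/n)$ before time $\sigma$. The expected number of such queries is therefore $O(k)$.

Take $q$ to be a sufficiently large multiple of $k$. By Markov's inequality, the probability of making $q$ queries in $\mathcal X_2$ by time $\sigma$, with no earlier failure, is at most $0.1$. So with probability at least $0.7$, the auxiliary process agrees with Algorithm 1 through time $\sigma\ge n$, and $D_\sigma<0$. Then $f_\sigma\in\mathcal H_2$, and its excess error is at least $1/4$. ∎
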